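# A Short Change of Measure Proof of the Database De-anonymization Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a short proof is given of the theorem of Shirani, Garg and Erkip on matching correlated databases. Matching entries are generated by a stationary ergodic pair of processes, discrete or with densities, whose entropy rates are finite. The theorem states that almost all entries can be matched if the growth rate of the database is below the mutual information rate, and that, for uniformly random labelings, this is impossible above it. The converse is obtained here from the expectation of a single product, followed by Jensen's inequality. It uses neither Fano's inequality nor ergodicity. In the ergodic case, the same computation shows that above the threshold the expected fraction of correct matches tends to zero. The equipartition property needed for achievability is proved in one paragraph from the ergodic theorem.

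## I. Introduction

Deleting the names from a database does not make its members anonymous. An attacker who holds a second, correlated database can often restore the names by pairing the entries of the two. Medical records [1] and movie ratings [2] have been exposed in this way.

Cullina, Mittal and Kiyavash [3] gave information theoretic conditions for matching every entry. Shirani, Garg and Erkip [4] asked only that the fraction of correct matches tend to one. For databases with about $2^{mR}$ entries of length $m$, they showed that $R<I$ is sufficient and $R\le I$ is necessary, where $I$ is the mutual information rate of a matching pair. Their achievability argument rests on Barron's extension of the Shannon–McMillan–Breiman theorem [5] and on three propositions about typical sets. Their converse applies Fano's inequality to the labeling and then decomposes its mutual information with the data. Bakirtas and Erkip [6] follow the same plan for databases with synchronization errors.

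Dai, Cullina and Kiyavash [7] analyzed likelihood ratio tests for Gaussian databases and gave a mutual information converse for general distributions. The simplest treatment known to us is the two-database case of Wang and Hu [8]. It combines a likelihood ratio test with a counting converse, which compares the information in the data with the description length of a nearly correct permutation. That converse leaves open the matching of a positive fraction of the entries, and longer arguments have been used to exclude this. Wee, Yang, Fan and Mao [9] use a conditional second moment method in a Gaussian model. Wang and Hu, who allow more general laws and several databases, add auxiliary labels until decoding becomes possible and then compare two estimates of a divergence.

In this paper, the converse is reduced to one inequality. Let $n$ be the number of entries and $L$ the likelihood ratio of a randomly chosen matching pair. Let $C$ indicate that the scheme finds this pair. For uniformly random labelings, every scheme satisfies
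$$\mathbb E\big[C\log_2(1+n/L)\big]\le 3 .$$
Thus pairs with $L\ll n$ are rarely found. The proof enlarges a sum over permutations to a sum over all maps. The larger sum factors and no longer depends on the scheme. No entropy or mutual information of the labeling is computed, and no nearly correct permutations are counted. Both the converse of [4] and its strong form follow in a few lines.

To our knowledge, this inequality and its proof are new. The other ingredients are classical. Changing measure and applying Jensen's inequality is the device behind the Donsker–Varadhan formula [10], and tilting a product law by a count of agreements also appears in [8]. The resulting bound (7) is an analogue of the Verdú–Han converse for channel coding [11]. That converse does not apply directly, because a matching scheme sees all entries and can reason by elimination. Our achievability step is Shannon's argument [12], in the Markov inequality form of [13] and [8]. Lemma 1 is a known form of the Shannon–McMillan theorem, and we prove it by the usual Markov approximation; compare [14]–[16]. The only nonelementary result quoted in the proofs of the two theorems is Birkhoff's ergodic theorem.

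Sections II and III fix the notation and the model, and Section IV proves the equipartition property. Sections V and VI prove the two directions of the theorem. Section VII treats special cases, and Section VIII concludes.

## II. Notation

Logarithms are in base 2, $[n]=\{1,\dots,n\}$, and $\mathbb 1\{\cdot\}$ is an indicator. For a process $\mathsf W=(W_1,W_2,\dots)$, we write $W_a^b=(W_a,\dots,W_b)$ and $W^b=W_1^b$. Bold letters denote database entries.

Each alphabet carries a fixed $\sigma$-finite measure, and densities are taken with respect to products of these measures. Counting measure gives the discrete case and Lebesgue measure gives the continuous case.

## III. Problem Formulation

We use the model of [4]. Let $(\mathsf X,\mathsf Y)$ be a jointly stationary pair of processes such that $(X^m,Y^m)$ has a density for every $m$.

**Definition 1 (Entropy and Information Rates).** For $\mathsf W\in\{\mathsf X,\mathsf Y,(\mathsf X,\mathsf Y)\}$, let $f_{m,\mathsf W}$ be the density of $W^m$, and let $g_j$ be the conditional density of $W_{j+1}$ given $W^j$. Set
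$$h_j(\mathsf W)=\mathbb E[-\log g_j(W_{j+1}\mid W^j)],\qquad H(\mathsf W)=\lim_{j\to\infty}h_j(\mathsf W).$$
The mutual information rate is $I=H(\mathsf X)+H(\mathsf Y)-H(\mathsf X,\mathsf Y)$.

Throughout, the three entropy rates are assumed finite, as the typical sets of [4] require. In particular, the logarithms in Definition 1 are integrable for all large $j$. Ergodicity of the pair, which enters [4] through Barron's theorem, is stated wherever it is used.

**Definition 2 (Correlated Databases).** Two databases have entries $\mathbf X_1,\dots,\mathbf X_n$ and $\mathbf Y_1,\dots,\mathbf Y_n$ of length $m$, and bijective labelings $\Theta^{(1)},\Theta^{(2)}:[n]\to[n]$. Put $\pi=(\Theta^{(1)})^{-1}\circ\Theta^{(2)}$. Given the labelings, the matching pairs $(\mathbf X_{\pi(i)},\mathbf Y_i)$, $i\in[n]$, are independent copies of $(X^m,Y^m)$. The size $n=n_m$ increases with $m$, and the rate of growth $R=\lim_m\frac1m\log n_m$ is finite.

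A scheme sees both databases and $\Theta^{(1)}$, and estimates $\Theta^{(2)}$. Equivalently, it estimates $\pi$.

**Definition 3 (Matching Scheme).** A matching scheme outputs a map $\hat\pi:[n]\to[n]$, possibly at random. Let $C_i=\mathbb 1\{\hat\pi(i)=\pi(i)\}$, and let $J$ be an independent uniform index in $[n]$. The expected fraction of correct matches is $p_m=\mathbb E C_J$. The scheme is successful if $p_m\to1$.

**Remark 1.** Requiring $\hat\pi$ to be a bijection does not affect the existence of a successful scheme. Keep one preimage of each value of $\hat\pi$, and distribute the unused values among the other indices. Each correct index that loses its value loses it to a different incorrect index, so the number of errors at most doubles.

## IV. Preliminaries

Define the likelihood ratio
$$L_m(x,y)=\frac{f_{m,(\mathsf X,\mathsf Y)}(x,y)}{f_{m,\mathsf X}(x)\,f_{m,\mathsf Y}(y)},$$
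with value zero where the denominator vanishes. It is the density of $P_{X^m,Y^m}$ with respect to $P_{X^m}\times P_{Y^m}$. Hence
$$\int L_m(x,y)\,dP_{Y^m}(y)=1\quad\text{for }P_{X^m}\text{-almost every }x. \tag{1}$$
Written without arguments, $L_m$ is evaluated at a matching pair $(X^m,Y^m)$. It is then almost surely positive and finite.

Since $|d|\le d+2\cdot2^{-d}$ for all real $d$, every integrable random variable $D$ satisfies
$$\mathbb E\,2^{-D}\le1\quad\Longrightarrow\quad\mathbb E|D|\le\mathbb ED+2. \tag{2}$$

We use Birkhoff's theorem [17] in the following form. If $\mathsf W$ is stationary and ergodic and $\varphi(W^{k+1})$ is integrable, then $\frac1m\sum_{j=1}^m\varphi(W_j^{j+k})\to\mathbb E\varphi(W^{k+1})$ almost surely.

**Lemma 1 (Equipartition).** *If $\mathsf W$ is stationary and ergodic, with densities $f_m$ and finite entropy rate $H$, then $-\frac1m\log f_m(W^m)\to H$ in probability.*

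*Proof.* Fix $\delta\in(0,1)$, and choose $k$ such that $|h_j-H|\le\delta^2$ for all $j\ge k$. Consider the Markov density
$$q_m(w^m)=f_k(w^k)\prod_{j=k}^{m-1}g_k(w_{j+1}\mid w_{j-k+1}^{j}).$$
By the ergodic theorem, $-\frac1m\log q_m(W^m)\to h_k$. Put $D=\log\big(f_m(W^m)/q_m(W^m)\big)$. The factor $f_k$ cancels in this ratio, and stationarity gives
$$\mathbb ED=\sum_{j=k}^{m-1}(h_k-h_j)\le2\delta^2m .$$
Also $\mathbb E2^{-D}\le\int q_m\le1$. By (2) and Markov's inequality, $P(|D|>\delta m)\le2\delta+o(1)$. Therefore
$$\limsup_{m\to\infty}P\Big(\big|-\tfrac1m\log f_m(W^m)-H\big|>3\delta\Big)\le2\delta .$$
Since $\delta$ is arbitrary, the lemma follows. ∎

If the pair $(\mathsf X,\mathsf Y)$ is ergodic, then so are $\mathsf X$ and $\mathsf Y$. Applying the lemma to all three gives
$$\tfrac1m\log L_m\to I\quad\text{in probability.} \tag{3}$$

## V. Database Matching Scheme

Fix a set $\mathcal A$ of pairs of entries. If exactly one $j$ satisfies $(\mathbf X_j,\mathbf Y_i)\in\mathcal A$, put $\hat\pi(i)=j$. Assign the remaining values in any way.

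The *typicality matching scheme* takes $\mathcal A$ to be the jointly $\epsilon$-typical set [18]. This consists of the pairs at which $-\frac1m\log f_{m,\mathsf W}$ is within $\epsilon$ of $H(\mathsf W)$ for each $\mathsf W\in\{\mathsf X,\mathsf Y,(\mathsf X,\mathsf Y)\}$.

**Theorem 1** ([4, Theorem 1]). *Suppose that $(\mathsf X,\mathsf Y)$ is ergodic and $R<I$. For $0<\epsilon<(I-R)/3$ and arbitrary labelings, the typicality matching scheme is successful.*

*Proof.* Let $\mathcal A$ be any set on which $L_m(x,y)\ge t>0$. The entries of a nonmatching pair are independent, so their likelihood ratio has mean one by (1). By Markov's inequality, such a pair lies in $\mathcal A$ with probability at most $1/t$. The union bound gives
$$p_m\ge P\big((X^m,Y^m)\in\mathcal A\big)-\frac nt. \tag{4}$$
For the typical set we may take $t=2^{m(I-3\epsilon)}$, so $n/t\to0$. The first term in (4) tends to one by Lemma 1. ∎

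**Remark 2.** The typical set displayed in [4] lists only the condition on the joint density. The bound in [4, Proposition 3] presupposes the two marginal conditions, and the scheme needs them. For example, let the pairs $(X_j,Y_j)$ be i.i.d. uniform on $\{(0,0),(0,1),(1,1)\}$. The joint condition alone accepts the whole support. Given a typical $\mathbf Y_i$, each false candidate then passes independently with probability $(2/3)^{m/3+o(m)}$. For $\frac13\log\frac32<R<I=\frac13\log\frac{27}{16}$, almost every entry is left ambiguous.

## VI. Converse

Part (i) of the next theorem is [4, Theorem 2]. Part (ii) is its strong form.

**Theorem 2.** *Let the two labelings be independent and uniformly distributed.*

*(i) If a successful scheme exists, then $R\le I$.*

*(ii) If $(\mathsf X,\mathsf Y)$ is ergodic and $R>I$, then $p_m\to0$ for every scheme.*

Both parts follow from the next inequality. In it, $C=C_J$, and $L_m$ is evaluated at the pair $(\mathbf X_{\pi(J)},\mathbf Y_J)$, which has the law of $(X^m,Y^m)$.

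**Proposition 1.** *For independent uniform labelings and all $m,n$, every scheme satisfies*
$$\mathbb E\big[C\log(1+n/L_m)\big]\le3. \tag{5}$$

*Proof.* Condition on $\Theta^{(1)}$ and on the internal randomness of the scheme. Then $\pi$ is still uniform, and $\hat\pi$ is a function of the entries. Let $Q$ be the law under which all $2n$ entries are independent, with their given marginals. Given $\pi=\sigma$, the entries have density $\prod_iL_m(\mathbf X_{\sigma(i)},\mathbf Y_i)$ with respect to $Q$. Define
$$Z=\prod_{i=1}^n\Big(1+\frac{n\,C_i}{L_m(\mathbf X_{\pi(i)},\mathbf Y_i)}\Big).$$
With $\sigma$ ranging over the permutations of $[n]$,
$$
\begin{aligned}
\mathbb EZ&\overset{(a)}{\le}\frac1{n!}\,\mathbb E_Q\sum_\sigma\prod_{i=1}^n\Big(L_m(\mathbf X_{\sigma(i)},\mathbf Y_i)+n\,\mathbb 1\{\hat\pi(i)=\sigma(i)\}\Big)\\
&\overset{(b)}{\le}\frac1{n!}\,\mathbb E_Q\prod_{i=1}^n\Big(\sum_{j=1}^nL_m(\mathbf X_j,\mathbf Y_i)+n\Big)\overset{(c)}{=}\frac{(2n)^n}{n!}.
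\end{aligned} \tag{6}
$$
In (a) we multiply by the density and drop the restriction that it be positive. In (b) we enlarge the sum to all maps $\sigma:[n]\to[n]$, so that it factors. For (c), condition on the first database. Under $Q$ the $n$ factors are then independent, and each has mean $2n$ by (1).

Since $n^n/n!\le e^n$, we have $\mathbb EZ\le(2e)^n\le 8^n$. The left side of (5) equals $\frac1n\mathbb E\log Z$, which is at most $3$ by Jensen's inequality. ∎

*Proof of Theorem 2.* We begin with (ii). On the event $\{C=1,\ L_m\le t\}$, the nonnegative variable in (5) is at least $\log(1+n/t)$. Hence, for every $t>0$,
$$p_m\le P(L_m>t)+\frac{3}{\log(1+n/t)}. \tag{7}$$
Take $t=2^{mr}$ with $I<r<R$. The first term tends to zero by (3), and the second because $n/t\to\infty$. This proves (ii), and with it (i) for ergodic pairs.

To obtain (i) without ergodicity, we take expectations instead of using (3). Fix $k$ such that the three entropies $h_j$ are finite for all $j\ge k$. Put $S=\log(L_m/L_k)$, where $L_k$ is evaluated at the first $k$ elements of the same matching pair. Then
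$$\mathbb ES=\sum_{j=k}^{m-1}\big(h_j(\mathsf X)+h_j(\mathsf Y)-h_j(\mathsf X,\mathsf Y)\big)=mI+o(m),$$
and $\mathbb E2^{-S}\le\int L_k\,d(P_{X^m}\times P_{Y^m})=1$. On the event $\mathcal B=\{C=1,\ L_k\le m\}$,
$$\log(n/m)\le\log(n/L_k)\le C\log(1+n/L_m)+|S| .$$
The right side is nonnegative everywhere, so (5) and (2) give
$$P(\mathcal B)\log(n/m)\le\mathbb ES+5=mI+o(m).$$
For a successful scheme $P(\mathcal B)\to1$, because the law of $L_k$ does not depend on $m$. Dividing by $m$ yields $R\le I$. ∎

**Remark 3.** Ergodicity cannot be dropped from Theorem 1. Let $\mathsf X$ consist of i.i.d. fair bits. Let one fair coin decide whether $\mathsf Y$ equals $\mathsf X$ or is an independent copy of it. Then $I=\frac12$, while $L_m(x,y)=\frac12$ whenever $x\ne y$. For uniform labelings, (7) with $t=1$ gives $\limsup p_m\le\frac12$ at every rate.

## VII. Special Cases

### A. I.I.D. Database Model

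Suppose that the pairs $(X_j,Y_j)$ are i.i.d. with finite entropies. Then $I=I(X_1;Y_1)$, and Lemma 1 is the law of large numbers. The bounds (4) and (7) also describe the transition at $R=I$, a case left open in [4].

**Corollary 1.** *In the I.I.D. model with independent uniform labelings, suppose that $V=\operatorname{Var}(\log L_1)\in(0,\infty)$ and*
$$\log n_m=mI+b\sqrt{mV}+o(\sqrt m)$$
*for a real constant $b$. Then the supremum of $p_m$ over all schemes tends to $\Phi(-b)$, where $\Phi$ is the standard normal distribution function.*

*Proof.* Apply (4) with $t=nm$ and $\mathcal A=\{L_m\ge nm\}$, and apply (7) with $t=n/m$. This gives
$$P(L_m\ge nm)-\frac1m\ \le\ \sup p_m\ \le\ P(L_m>n/m)+\frac3{\log(1+m)}.$$
The variable $\log L_m$ is a sum of $m$ i.i.d. terms with mean $I$ and variance $V$. Since $\log m=o(\sqrt m)$, both probabilities tend to $\Phi(-b)$ by the central limit theorem. ∎

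### B. Markovian Database Model

The sufficient condition of [4] for Markovian entries also follows.

**Corollary 2.** *Let $(\mathsf X,\mathsf Y)$ be stationary, ergodic and Markov of order $l$, with finite entropies. If $R<I(X_{l+1};Y_{l+1}\mid X^l,Y^l)$, then a successful scheme exists.*

*Proof.* The Markov property gives $H(\mathsf X,\mathsf Y)=H(X_{l+1},Y_{l+1}\mid X^l,Y^l)$. Conditioning reduces entropy, so for $j\ge l$,
$$h_j(\mathsf X)\ge H(X_{j+1}\mid X^j,Y^j)=H(X_{l+1}\mid X^l,Y^l),$$
and likewise for $\mathsf Y$. Hence $I\ge I(X_{l+1};Y_{l+1}\mid X^l,Y^l)$, and Theorem 1 applies. ∎

The last inequality is written as an equality in [4], but it can be strict. If $\mathsf X$ consists of i.i.d. fair bits and $Y_j=X_{j+1}$, then $l=1$ and the two sides are $1$ and $0$. The threshold is $I$ in either case.

## VIII. Conclusion

For stationary ergodic entries with finite entropy rates, the matching threshold comes from comparing the likelihood ratio of a matching pair with the number of entries. Markov's inequality shows that pairs with $L_m\gg n$ can be found. The product computation (6) shows that, under uniform labelings, pairs with $L_m\ll n$ are rarely found by any scheme. Since $\frac1m\log L_m\to I$ in probability, the two regimes meet at $R=I$.
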